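\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[comma,authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\st}{\hfill$\diamond$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\te}{\theta}
\newcommand{\teh}{\hat{\theta}}
\newcommand{\ep}{\varepsilon}
\newcommand{\N}{\mathrm{N}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\begin{center}
{\bf\Large Sharp asymptotic results for multidimensional\\[1mm] fiducial distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract}. Veronese and Melilli proved that the step-by-step fiducial distribution of a $d$-dimensional natural exponential family is asymptotically normal and order invariant, for fixed $d$ and without a rate. We prove a finite sample bound $Cd/\sqrt n$ in total variation, under dimension-free conditions met by all log-concave families. The bound is optimal under these conditions: order invariance holds if $d^2=o(n)$ and can fail otherwise. For fixed $d$, under assumptions weaker than theirs, we expand the fiducial distribution to every order in total variation. This gives the exact size of the effect of the ordering and answers their conjecture on arbitrary parameters.

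\bigskip

\noindent{\bf Keywords:} Bernstein--von Mises theorem, Edgeworth expansion, growing dimension, natural exponential family, partial correlation, total variation.

\section{Introduction}

A fiducial distribution (FD) describes the uncertainty about a parameter without using a prior. For a real statistic $S$, stochastically increasing in a real parameter $\te$, the FD of \citet{F30} has distribution function $\te\mapsto\Pr_\te(S>s)$. When $S$ is continuous this is also a confidence distribution. Modern accounts of the two notions are \citet{H16} and \citet{SH16}.

For a vector parameter, \citet{VMb} developed a step-by-step construction going back to \citet{F73}. The law of a sufficient statistic is written as a product of univariate conditional laws, and each factor is inverted with respect to one component of the parameter. The result depends on the order of the steps, a phenomenon already noticed by \citet{D63}. Theorem 2 of \citet{VMa} shows that this dependence disappears in the limit. For a regular natural exponential family (NEF) on $\R^d$ with a bounded density or a lattice support, the FD of the mean parameter is asymptotically $\N(\bar x,V/n)$ for every ordering. The convergence is weak, $d$ is fixed and no rate is given. The authors conjecture that the same conclusion holds for arbitrary parameters.

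The other asymptotic results that we know for parametric FDs do not quantify this statement. The expansions of \citet{VM15}, of \citet[Theorem 1]{VMa} and of \citet{PH16} concern a real parameter. For generalized FDs, \citet{SH14} prove multivariate asymptotic normality and \citet{BH24} prove convergence in total variation. The latter result has fixed dimension and no rate, and it assumes that the fiducial Jacobian converges. In growing dimension, $d^2=o(n)$ is the relevant condition for the maximum likelihood estimator \citep{P88}, for Bayesian posteriors \citep{K23} and for the saddlepoint approximation of a density \citep{K25}. These results do not cover the step-by-step FD, which is a product of $d$ derivatives of conditional tail probabilities and in general is not a posterior.

In Section \ref{sec:grow} we show that the FD is within $Cd/\sqrt n$ of its normal approximation in total variation, for every ordering, and that two orderings can be this far apart. In Section \ref{sec:exp} we fix $d$ and give an expansion of arbitrary order, which contains Theorem 2 of \citet{VMa} as its leading term. In Section \ref{sec:order} we compute the distance between two orderings, and that between the FD and a posterior, with error $O(n^{-1})$. Section \ref{sec:arb} deals with the conjecture: it holds under the assumption of Section \ref{sec:exp} when the steps use the canonical statistics, and it is false for general regular NEFs. All proofs are in the Appendix.

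\section{Asymptotics for fiducial distributions: the growing dimension case}\label{sec:grow}

\subsection{The step-by-step fiducial distribution}

Let $X_1,\dots,X_n$ be i.i.d.\ copies of a vector $X$ with density $\exp\{\te\cdot x-M(\te)\}$ with respect to a measure on $\R^d$ not carried by a hyperplane. Let $\Theta\neq\emptyset$ be the interior of the natural parameter space, and put $\mu=\nabla M$ and $V=\nabla^2M$. The statistic $S=\sum_iX_i$ has observed value $s=n\bar x$, and the maximum likelihood estimate $\teh$ solves $\mu(\teh)=\bar x$. For a vector $x$ we write $x_{[k]}=(x_1,\dots,x_k)$ and $x_{>k}=(x_{k+1},\dots,x_d)$.

Fix $\tau\in[0,1]$ and let $\chi(y)=1\{y>0\}+\tau1\{y=0\}$. The conditional law of $S_k$ given $S_{[k-1]}$ depends only on $\te_k,\dots,\te_d$, and for fixed $\te_{>k}$ it is a real NEF in $\te_k$. The FD $H$ of $\te$ has density
\begin{equation}\label{def}
h(\te)=\prod_{k=1}^d\frac{\partial H_k}{\partial\te_k},\qquad
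H_k=E_\te\big[\chi(S_k-s_k)\mid S_{[k-1]}=s_{[k-1]}\big],\qquad \te\in\Theta .
\end{equation}
Its image under $\mu$ is the FD $H^\mu$ of the mean parameter. Here $\te_d$ is the most important component, and the other orderings are obtained by permuting the coordinates. The value $\tau=0$ is that of \citet{VMa}, while $\tau=1/2$ gives the half-correction for discrete data. Conditional laws are computed from continuous densities when these exist, and otherwise by tilting one regular version.

Each $H_k$ is nondecreasing in $\te_k$ with values in $[0,1]$, so $h\ge0$ and $\int h\le1$. We do not assume that $H_k$ has limits 0 and 1, since our bounds also control the missing mass. The total variation distance $\|\cdot\|$ is half the $L^1$ distance between densities.

Let $f_1,\dots,f_d$ be obtained from the coordinate vectors $e_1,\dots,e_d$ by Gram--Schmidt orthonormalization for the norm $|v|_\te=(v^TV(\te)v)^{1/2}$. Then $Y_k=f_k\cdot(X-\mu)$ is the standardized residual of the linear regression of the $k$-th coordinate of $X$ on the previous ones. Denote by $q_k$ the variance of this residual before standardization, and put
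\[
\kappa_{ijk}=E_\te(Y_iY_jY_k),\qquad \kappa(x,y,z)=\sum_{i,j,k}\kappa_{ijk}x_iy_jz_k .
\]
Unless otherwise stated, $V$, $f_k$, $q_k$ and $\kappa$ are evaluated at $\teh$. The standardized parameter $t\in\R^d$ is defined by
\begin{equation}\label{t}
\te=\teh+n^{-1/2}\sum_k t_kf_k .
\end{equation}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_d$ for the density of $\N(0,I_d)$.

\subsection{A normal approximation with error of order $O(dn^{-1/2})$}

Suppose that $X$ takes values in a translate of $\Gamma_1\times\dots\times\Gamma_d$. Each $\Gamma_k$ is either $\delta_k\Z$ with $\delta_k>0$, or $\R$, in which case we set $\delta_k=0$. Let $\Xi=\{\xi\in\R^d:\delta_k|\xi_k|\le\pi\text{ for all }k\}$. For $b\in(0,1]$ consider the following conditions, which do not involve the ordering.
\begin{itemize}
\item[(A1)] $E_{\teh}\exp\{v\cdot(X-\bar x)\}\le2$ whenever $|v|_{\teh}\le b$.
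\item[(A2)] $\Xi$ contains the ball $|\xi|_{\teh}\le b$, and $|E_\te e^{i\xi\cdot X}|\le(1+|\xi|_{\teh}^2)^{-b}$ for $\xi\in\Xi$ and $|\te-\teh|_{\teh}<b$.
\end{itemize}
Both inequalities concern only one-dimensional projections of $X$.

\begin{thm}\label{t:bound}
For each $b\in(0,1]$ there is a constant $C$, depending only on $b$, with the following property. For all $n$, $d$ and $\tau$, every ordering, and every sample for which $\teh$ exists and satisfies (A1) and (A2),
\[
\big\|H-\N(\teh,V^{-1}/n)\big\|+\big\|H^\mu-\N(\bar x,V/n)\big\|\le C\frac{d}{\sqrt n}.
\]
\end{thm}

Thus asymptotic normality and order invariance hold along any sequence of such families with $b$ fixed and $d^2=o(n)$, simultaneously for all $d!$ orderings. For a large class of models no condition has to be checked.

\begin{cor}\label{c:lc}
If the NEF is generated by a log-concave Lebesgue density, the bound of Theorem \ref{t:bound} holds with a universal constant $C$ whenever $\teh$ exists.
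\end{cor}

A single factor in \eqref{def} can already be at distance of order $d/\sqrt n$ from normality, so the theorem cannot be proved by adding worst case errors over the $d$ steps. We show instead that the errors add in squares, and that the sum of the squares is $O(d^2/n)$. Within one step we control the cubic term by Gaussian concentration, an idea taken from the work on Laplace and saddlepoint approximations in high dimension \citep{K23,K25}.

The next result shows that the rate cannot be improved under (A1) and (A2). It uses one of the simple quadratic families of \citet{C96}.

\begin{prop}\label{p:sharp}
Let $d\ge2$ and consider the NEF generated by the law of $X=(G,\sqrt G\,Z)$, where $G$ is standard exponential and $Z\sim\N(0,I_{d-1})$ is independent of $G$. Conditions (A1) and (A2) hold at every point with a universal $b$. If $H$ and $H'$ are the FDs in which $G$ is the first and the last coordinate, respectively, then for a universal $c>0$ and all $n$
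\[
E_{\te=0}\|H-H'\|\ge c\min(1,d/\sqrt n).
\]
\end{prop}

In particular no approximation which ignores the ordering, normal or not, has a better rate over this class. We do not claim that the rate is optimal within the smaller class of Corollary \ref{c:lc}.

\section{Asymptotics for fiducial distributions: the fixed dimension case}

\subsection{An expansion with error of order $O(n^{-(m+1)/2})$}\label{sec:exp}

Now the family is fixed and the data are generated by $\te^0\in\Theta$. Let $\Gamma$ be the closed subgroup of $\R^d$ generated by the differences of the points in the support of $X$, so that $S$ lies in a coset of $\Gamma$. We replace (A1) and (A2) by a single qualitative condition.
\begin{itemize}
\item[(B)] For some $l$, the law of $X_1+\dots+X_l$ is not singular with respect to the Haar measure on its coset of $\Gamma$.
\end{itemize}
Condition (B) holds for every lattice family and every family with a density, bounded or not. It also covers models excluded from Theorem 2 of \citet{VMa}. Examples are the normal, gamma and beta families with both parameters unknown, where $X$ lies on a curve, and families mixing counts with continuous variables.

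We call the ordering \emph{admissible} if, for each $k$, there is an $n$ for which $S_k$ is not almost surely a function of $S_{[k-1]}$. This is no restriction, because otherwise $h=0$ for all $n$ and there is no FD. For an admissible ordering the group $\Gamma_k=\{x_k:x\in\Gamma,\ x_{[k-1]}=0\}$ is either $\delta_k\Z$ with $\delta_k>0$, or $\R$, as shown in the Appendix. In the second case we again set $\delta_k=0$. For each $\te$ define a linear form $\omega$ on $\R^d$ by
\begin{equation}\label{omega}
\omega(f_k)=\omega_k=\sum_{j<k}\kappa_{jjk}+\frac12\kappa_{kkk}+\Big(\frac12-\tau\Big)\frac{\delta_k}{\sqrt{q_k}},\qquad k=1,\dots,d.
\end{equation}

\begin{thm}\label{t:exp}
Assume (B), let the ordering be admissible, and let $\tilde h$ be the fiducial density of $t$. There are polynomials $P_j(t;\te)$ in $t$, with coefficients smooth in $\te$, such that for every $m\ge0$, almost surely,
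\[
\int_{\R^d}\Big|\tilde h(t)-\phi_d(t)\Big\{1+\sum_{j=1}^mn^{-j/2}P_j(t;\teh)\Big\}\Big|\,dt=O(n^{-(m+1)/2}).
\]
The first polynomial is
\begin{equation}\label{P1}
P_1(t)=\sum_k\omega_kt_k-\frac16\kappa(t,t,t).
\end{equation}
Moreover, $\|H^\mu-\N(\bar x,V/n)\|=O(n^{-1/2})$ almost surely.
\end{thm}

For $d=1$ and $\Gamma=\R$ we get $P_1=-\kappa_{111}(t^3-3t)/6$. After integration this is Theorem 1 of \citet{VMa} for the natural parameter of a NEF. Expansions of a single conditional law are classical, see \citet{BC79}, \citet{S87} and \citet{Ko96}. So is the device of splitting off an absolutely continuous component, see \citet[Sec.~19]{BR76}. Theorem \ref{t:exp} uses these techniques to expand the joint law on the parameter space.

\subsection{The effect of the ordering}\label{sec:order}

The cubic term in \eqref{P1} is the third order Taylor term of the log-likelihood, so the ordering enters only through $\omega$. For a linear form $\lambda$ let $|\lambda|_*=\{\sum_k\lambda(f_k)^2\}^{1/2}$. This is the norm dual to $|\cdot|_{\teh}$ and does not depend on the ordering. We write $\partial_v$ for the derivative with respect to $\te$ in the direction $v$.

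\begin{thm}\label{t:order}
Assume (B). Let $H$ and $H'$ be the FDs of two admissible orderings, with forms $\omega$ and $\omega'$. Then, almost surely,
\begin{equation}\label{order}
\|H-H'\|=\frac{|\omega-\omega'|_*}{\sqrt{2\pi n}}+O(n^{-1}).
\end{equation}
Suppose also that $\tau=1/2$ or $\Gamma=\R^d$, and that the orderings differ by the exchange of coordinates $k$ and $k+1$. If $\rho(\te)$ is the partial correlation of these two coordinates of $X$ given the first $k-1$, then
\begin{equation}\label{rho}
|\omega-\omega'|_*^2=\frac{(\partial_{f_k}\rho)^2+(\partial_{f_{k+1}}\rho)^2}{1-\rho^2}.
\end{equation}
\end{thm}

For $d=2$, formula \eqref{rho} says that $|\omega-\omega'|_*$ is the length of the gradient of $\arcsin\rho$ in the Fisher metric. Hence the two FDs are at distance $o(n^{-1/2})$ for every $\te^0$ if and only if the correlation of the two coordinates is constant over the family. In that case the distance is $O(n^{-1})$.

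\medskip
\emph{Example 1} (Trinomial and normal models). For the trinomial model $\rho^2=p_1p_2/\{(1-p_1)(1-p_2)\}$, and with $\tau=1/2$ we obtain
\[
\|H-H'\|=\Big\{\frac{\hat p_1+\hat p_2}{8\pi n(1-\hat p_1)(1-\hat p_2)}\Big\}^{1/2}+O(n^{-1}).
\]
For $X=(Z,Z^2)$ with $Z$ normal, let $\nu$ be the ratio of the mean of $Z$ to its standard deviation. Then $\arcsin\rho=\arctan(\sqrt2\,\nu)$ and $|\omega-\omega'|_*=(2+\hat\nu^2)^{1/2}/(1+2\hat\nu^2)$. In both models the effect of the ordering has exact order $n^{-1/2}$ at every parameter value. \st

\emph{Example 2} (Poisson--gamma model). Let $X$ consist of a Poisson number of claims and of their total amount, the claims being gamma with known shape $\nu$. Then $M(\te)=e^{\te_1}(-\te_2)^{-\nu}$, and (B) holds with $\Gamma=\Z\times\R$ despite the atom at the origin. Here $\rho^2=\nu/(\nu+1)$ is constant. The two half-corrected FDs are therefore within $O(n^{-1})$ of each other, although the coordinates are neither independent nor normal. \st

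The same argument refines the comparison with Bayesian inference in Corollary 3 of \citet{VMa}.

\begin{cor}\label{c:bayes}
In the setting of Theorem \ref{t:exp}, let $\varpi$ be a prior density for $\te$ which is positive and twice continuously differentiable near $\te^0$. Assume that the posterior $\Pi$ is almost surely proper for some $n$. Then, almost surely,
\[
\|H-\Pi\|=\frac{|\omega-d\log\varpi(\teh)|_*}{\sqrt{2\pi n}}+O(n^{-1}).
\]
\end{cor}

For the Jeffreys prior $d\log\varpi(f_k)=\frac12\sum_j\kappa_{jjk}$. Thus, if $\tau=1/2$ or $\Gamma=\R^d$, its posterior agrees with the FD up to $O(n^{-1})$ for every $\te^0$ exactly when $\sum_{j<k}\kappa_{jjk}=\sum_{j>k}\kappa_{jjk}$ for all $k$ and $\te$. This is automatic for $d=1$, but not in general. For a single canonical parameter of interest, the agreement of posterior and conditional inference is studied by \citet{DY10}.

\subsection{An arbitrary parameter}\label{sec:arb}

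Let $\psi=\psi(\te)$ be a $C^1$ diffeomorphism defined on $\Theta$, with $\psi_d$ its most important component. Let $T\in\R^d$ be a one-to-one measurable function of $S$. The construction of \citet{VMb} can be applied to $(T,\psi)$ only under the following condition.
\begin{itemize}
\item[(C)] For each $k$, the conditional law of $T_k$ given $T_{[k-1]}$ depends only on $\psi_k,\dots,\psi_d$, and is not free of $\psi_k$.
\end{itemize}
This condition forces a linear structure.

\begin{prop}\label{p:flag}
Under (C) there is a basis $u_1,\dots,u_d$ of $\R^d$, depending only on $\psi$, with the following properties. Write $\te=\sum_k\eta_ku_k$ and $T^*_k=u_k\cdot S$.
\begin{itemize}
\item[i)] $\psi_k$ is a function of $\eta_k,\dots,\eta_d$, strictly monotone in $\eta_k$.
\item[ii)] $T^*_{[k]}$ is almost surely a function of $T_{[k]}$, and the ordering of $T^*$ is admissible.
\item[iii)] Suppose that the law of $S$ is carried by an open convex set, on which it has a positive density and $T$ is a $C^1$ diffeomorphism. Then $(T,\psi)$ and $(T^*,\psi)$ give the same FD.
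\end{itemize}
\end{prop}

We call $T^*$ the canonical statistic for $\psi$, since $T^*_{[k]}$ is minimal sufficient when $\psi_{>k}$ is known. The ratio $p_1/p_2=e^{\te_1-\te_2}$ in Example 4 of \citet{VMa} is an instance of i). Their conjecture now takes the following precise form.

\begin{cor}\label{c:conj}
Assume (B), and let $\psi$ satisfy (C) for some $n$ and $T$. Almost surely, the FD of $\psi$ based on $T^*$ is within $O(n^{-1/2})$ of the image under $\psi$ of $\N(\teh,V^{-1}/n)$. Its distance from the delta method approximation $\N(\psi(\teh),\dot\psi V^{-1}\dot\psi^T/n)$, where $\dot\psi$ is the Jacobian matrix at $\teh$, tends to zero.
\end{cor}

Some assumption such as (B) is needed, even for a regular NEF with a proper FD.

\medskip
\emph{Example 3} (A discrete family not carried by a lattice). Let $N_1,N_2,N_3$ be independent Poisson variables with means $e^{\te_1}$, $e^{\sqrt2\te_1+\te_2}$ and $e^{\te_2}$. The laws of $X=(N_1+\sqrt2N_2,\,N_2+N_3)$ form a regular NEF, and with $\tau=0$ both $H_1$ and $H_2$ have limits 0 and 1. Since $\sqrt2$ is irrational, $S_1$ determines the sample total of $N_2$. Given $S_1$, the statistic $S_2$ is thus a known shift of the total $K_3$ of $N_3$, and the FD of $e^{\te_2}$ is gamma with shape $K_3+1$ and rate $n$. At $\te^0=0$ the FD of $\te_2$ is therefore asymptotically normal with variance $1/n$. The delta method applied to $\N(\bar x,V/n)$ gives instead $(V^{-1})_{22}/n\sim3/(4n)$. \st

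\section*{Appendix}

We first set up what is common to Theorems \ref{t:bound} and \ref{t:exp}. Let $W_j=f_j\cdot(S-s)/\sqrt n$. Then $W$ has a NEF with natural parameter $t$, its observed value is $0$, and $W_{[k]}$ is in one-to-one correspondence with $S_{[k]}$. Its cumulant function is
\[
K(\zeta)=\tfrac12\zeta\cdot\zeta+R(\zeta),\qquad R(\zeta)=\frac{\kappa(\zeta,\zeta,\zeta)}{6\sqrt n}+\cdots,
\]
where the dot product is extended bilinearly to complex vectors. The map \eqref{t} is triangular with positive diagonal, so $\tilde h=\prod_kh_k$ with $h_k=\partial H_k/\partial t_k$.

Fix $k$ and $t_{>k}$, and put $v_a=(0,\dots,0,a,t_{>k})$. Suppose that $X$ lies in a translate of $\prod_j\Gamma_j$. Given $W_{[k-1]}=0$, the variable $W_k$ ranges over $\R$ if $\delta_k=0$ and over $\sigma_k\Z$ otherwise, where $\sigma_k=\delta_k/\sqrt{nq_k}$. Let $p(y)$ be the density of $W_{[k]}$ at $(0,y)$, with respect to Haar measure, when the parameter is $v_0$. We tilt to $v_a$ and use Fourier inversion, with $\zeta=(\xi,\eta,0)\in\R^{k-1}\times\R\times\{0\}$. If the characteristic function is integrable, this gives
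\begin{equation}\label{four}
p(y)e^{ay-a^2/2}=\frac{e^{R(v_a)-R(v_0)}}{(2\pi)^k}\int e^{-i\eta y}\,E_{v_a}e^{i\zeta\cdot W}\,d\xi\,d\eta ,
\end{equation}
where the integral is over $n^{-1/2}\sum_j\zeta_jf_j\in\Xi$. For $|\zeta|/\sqrt n$ small, the integrand multiplied by $e^{R(v_a)-R(v_0)}$ equals
\begin{equation}\label{inner}
\exp\{-|\xi|^2/2-\eta^2/2-i\eta(y-a)\}\;\exp\{R(i\xi,a+i\eta,t_{>k})-R(v_0)\}.
\end{equation}

Let $\lambda_\sigma$ be Lebesgue measure if $\sigma=0$, and $\sigma$ times counting measure on $\sigma\Z$ if $0<\sigma\le1$. For a function $g$ and real $x$ put
\[
Z(x)=\int e^{xy}g\,d\lambda_\sigma,\qquad U_+(x)=\int\chi(y)e^{xy}g\,d\lambda_\sigma,\qquad U_-=Z-U_+ .
\]
If $g$ is proportional to $p$ and $\sigma=\sigma_k$, then
\begin{equation}\label{ratio}
H_k=U_+(t_k)/Z(t_k)=1-U_-(t_k)/Z(t_k).
\end{equation}
In the next lemma $U_+$ is used for $x\le0$ and $U_-$ for $x\ge0$, and $\He_j$ is the Hermite polynomial defined by $\He_j\phi=(-1)^j\phi^{(j)}$.

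\begin{lem}\label{lem}
i) Suppose that $|g(y)|\le\Delta e^{-ay+a^2/2}$ on the support of $\lambda_\sigma$ for $a\in\{\pm1,x\pm1\}$. Then, at $x$,
\[
|Z|+|Z'|\le C\Delta(1+|x|)e^{x^2/2},\qquad |U_\pm|+|U_\pm'|\le C\Delta .
\]
ii) Let $g=\He_j\phi$ and $L\ge2$. There is a polynomial $u_j(x,\sigma)$ such that
\[
e^{-x^2/2}Z(x)\simeq x^j,\qquad U_\pm(x)\simeq x^je^{x^2/2}\Phi(\pm x)\pm\phi(0)u_j(x,\sigma).
\]
The errors and their first derivatives are at most $C\sigma^L(1+|x|)^C$, with $C=C(j,L)$. Moreover $u_0=(\tau-1/2)\sigma$ modulo $\sigma^2$, and $u_1=1$, $u_2=x$, $u_3=x^2-1$ at $\sigma=0$.
\end{lem}

\noindent\emph{Proof of Lemma \ref{lem}.}
The hypothesis of i) gives $|g(y)|e^{xy-x^2/2}\le2\Delta e^{-|y-x|}$ and $|g(y)|\le2\Delta e^{-|y|}$. The first inequality bounds $Z$ and $Z'$. The second bounds $U_\pm$ and $U'_\pm$, because $e^{xy}\le1$ on the half line involved.

For $\sigma=0$, part ii) is exact and follows by integration by parts, which gives $u_0=0$ and $u_j=\He_{j-1}(0)+xu_{j-1}$. For $\sigma>0$ apply the Euler--Maclaurin formula to $G(y)=e^{xy}g(y)$:
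\[
\int\chi G\,d\lambda_\sigma=\int_0^\infty G\,dy+(\tau-\tfrac12)\sigma G(0)-\sum_{2\le2i\le L}\frac{B_{2i}\sigma^{2i}}{(2i)!}G^{(2i-1)}(0)+O\Big(\sigma^L\int_0^\infty|G^{(L)}|\,dy\Big),
\]
where the $B_{2i}$ are the Bernoulli numbers. The boundary terms are polynomials in $(x,\sigma)$. They appear with the opposite sign in $U_-$ and are absent in $Z$. The remainders are as stated because $e^{xy}\le1$ on the half line involved, and $e^{xy-x^2/2}\phi(y)=\phi(y-x)$. For the derivatives apply the same formula to $yG(y)$. \st

\noindent\emph{Proof of Theorem \ref{t:bound}.}
Constants $c,C$ depend only on $b$.

\emph{Step 1: cumulant bounds.} By (A1), $E_{\teh}e^{b|v\cdot(X-\bar x)|}\le4$ for $|v|_{\teh}=1$. Hence $|E_{\teh}e^{v\cdot(X-\bar x)}-1|\le1/2$ for complex $v$ of norm at most $c$, and the logarithm of this expectation is analytic and bounded there. Cauchy's inequalities give, for the operator norms of the multilinear forms,
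\begin{equation}\label{cum}
\|\kappa\|_{op}\le C,\qquad\|K'''(\zeta)\|_{op}\le Cn^{-1/2},\qquad\|K''''(\zeta)\|_{op}\le Cn^{-1}\qquad(\zeta\in\mathbb C^d,\ |\zeta|\le c\sqrt n).
\end{equation}
Put $r^2=\gamma\sqrt n$, where $\gamma=\gamma(b)$ is small. Then $|\nabla R|\le C\gamma\le1/2$ on the complex ball of radius $2r$. We may assume $d\le c_0\sqrt n$, with $c_0$ small in terms of $b$ and $\gamma$, since otherwise the theorem is trivial. Thus $n\ge c_0^{-2}$ is large and $d/r^2$ is small. In particular a standard normal vector of dimension at most $d$ has norm exceeding $r$ with probability at most $2^{d/2}e^{-r^2/4}\le n^{-2}$. The constants below do not depend on $\gamma$ or $c_0$. By (A2) the integral in \eqref{four} converges absolutely. Also $bf_k\in\Xi$, and the $k$-th coordinate of $f_k$ is $q_k^{-1/2}$, so that $\sigma_k\le Cn^{-1/2}$.

\emph{Step 2: one conditional density.} Fix $k$ and $|t_{>k}|\le r$. For $\xi\in\R^{k-1}$ let $w=w(\xi)=(i\xi,0,t_{>k})$. With $G\sim\N(0,I_{k-1})$, define
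\[
D(\xi)=\frac{|\kappa(w,w,e_k)|+1+|w|}{\sqrt n}+\frac{|w|^3}{n},\qquad
\ep_k^2=\frac1n+E\big[D(G)^2;\,|G|\le r\big].
\]
Then $\ep_k$ is a function of $t_{>k}$ with $n^{-1/2}\le\ep_k\le C\gamma$. We claim that a multiple $g$ of $p$ satisfies
\begin{equation}\label{claim}
|g(y)-\phi(y)|\,e^{ay-a^2/2}\le C\ep_ke^{|a|}\qquad\text{for }|a|\le r\text{ and all $y$ in the support of }\lambda_{\sigma_k}.
\end{equation}

Let $\varrho(\xi)=R(w(\xi))-R(v_0)$ for $|\xi|\le r$, and extend $\varrho$ to $\R^{k-1}$ by composing with the projection onto this ball. It is $C\gamma$-Lipschitz and $|\varrho|\le r$. A real $L$-Lipschitz function $F$ satisfies the Gaussian concentration inequality $Ee^{u(F(G)-EF(G))}\le e^{u^2L^2/2}$ for all real $u$. Applied to the real and imaginary parts of $\varrho$, it gives $E|e^{\varrho(G)-E\varrho(G)}-1|^2\le C\gamma^2\le1/4$. Hence $A=Ee^{\varrho(G)}$, which is real by symmetry, satisfies
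\begin{equation}\label{A}
|A|\ge e^{-r}/2,\qquad\big(E|e^{\varrho(G)}|^2\big)^{1/2}\le3|A| .
\end{equation}
Set $g=(2\pi)^{(k-1)/2}p/A$.

By (A2), the part of \eqref{four} outside the region $\{|\xi|\le r,\ |\eta|\le r\}$, multiplied by $(2\pi)^k$, has modulus at most
\[
e^r\Big(1+\frac{r^2}{n}\Big)^{-bn/2}\int_{\R^k}\Big(1+\frac{|\zeta|^2}{n}\Big)^{-bn/2}d\zeta\le C^de^{r-br^2/4}\le\frac{|A|}{n}.
\]
Here we used that the integral equals $(\pi n)^{k/2}\,\Gamma((bn-k)/2)/\Gamma(bn/2)\le C^k$, with $\Gamma(\cdot)$ the gamma function.

Inside the region put $z=a+i\eta$. By \eqref{cum} and Taylor's formula,
\[
R(w+ze_k)-R(w)=z\Big\{\frac{\kappa(w,w,e_k)}{2\sqrt n}+O\Big(\frac{|w|^3}n\Big)\Big\}+O\Big(\frac{|z|^2(|w|+|z|)}{\sqrt n}\Big).
\]
This difference is at most $CD(\xi)(1+|z|)^3$ in modulus, and by Step 1 it is also at most $|z|/2$. So the second factor in \eqref{inner} equals $e^{\varrho(\xi)}\{1+O(D(\xi)e^{|a|+|\eta|})\}$. Integrated over all of $\R^k$, the main term contributes $\phi(y-a)=\phi(y)e^{ay-a^2/2}$ to $g(y)e^{ay-a^2/2}$. By the Cauchy--Schwarz inequality and \eqref{A}, restricting it to the region changes this by $O(1/n)$, and the error term contributes $O(\ep_ke^{|a|})$. This proves \eqref{claim}.

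\emph{Step 3: one fiducial factor.} Let $\ell_k=\frac13\log(1/\ep_k)\le r-1$ and $|t_k|\le\ell_k$, so that $\ep_ke^{2|t_k|}\le\ep_k^{1/3}$ is small. Apply Lemma \ref{lem} i) to $g-\phi$, with $\Delta=C\ep_ke^{|t_k|}$, and Lemma \ref{lem} ii) to $\phi$. At $x=t_k$ we obtain
\[
e^{-x^2/2}Z\simeq1,\quad Z'/Z\simeq x,\quad U_\pm\simeq e^{x^2/2}\Phi(\pm x)\le1,\quad U'_\pm-xU_\pm\simeq\pm\phi(0),
\]
with errors $O(\ep_ke^{2|x|})$. By \eqref{ratio}, $h_k=\pm(U_\pm'-U_\pm Z'/Z)/Z$, and therefore
\begin{equation}\label{factor}
h_k=\phi(t_k)\{1+O(\ep_ke^{2|t_k|})\}\qquad(|t_k|\le\ell_k).
\end{equation}
Moreover, the value of $H_k$ at $-\ell_k$ and that of $1-H_k$ at $\ell_k$ are at most $Ce^{-\ell_k^2/2}\le C\ep_k^2$. So both $h_k$ and $\phi$ give mass $1-O(\ep_k^2)$ to $[-\ell_k,\ell_k]$.

\emph{Step 4: the product.} Let now $t\sim\N(0,I_d)$, and set $\ep_k=0$ when $|t_{>k}|>r$. For $w=(iG,0,t_{>k})$, the quadratic form $\kappa(w,w,e_k)$ has variance at most $2\sum_{i,j}\kappa_{ijk}^2\le Cd$. Its mean is at most $\sum_j|\kappa_{jjk}|$ in modulus. By Minkowski's inequality and \eqref{cum},
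\[
\Big\{\sum_k\Big(\sum_j|\kappa_{jjk}|\Big)^2\Big\}^{1/2}\le\sum_j\Big(\sum_k\kappa_{jjk}^2\Big)^{1/2}\le Cd .
\]
Since $E|w|^2\le d$ and $E|w|^6\le Cd^3$, it follows that
\begin{equation}\label{sum}
\sum_kE\ep_k^2\le C(d^2/n+d^4/n^2)\le Cd^2/n .
\end{equation}
Let $x_k=h_k/\phi(t_k)-1$ if $|t_{>k}|\le r$ and $|t_k|\le\ell_k$, and $x_k=0$ otherwise. By Step 3,
\[
E(x_k^2\mid t_{>k})\le C\ep_k^2,\qquad|E(x_k\mid t_{>k})|\le C\ep_k^2 .
\]
The variables $x_k-E(x_k\mid t_{>k})$, for $k=d,\dots,1$, are martingale differences. Hence \eqref{sum} gives $E|\sum_kx_k|\le Cd/\sqrt n$.

Outside an event of probability at most $Cd^2/n$ we have $|t|\le r$, and $|t_k|\le\ell_k$ and $x_k\ge-1/2$ for all $k$. Then, since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
\tilde h/\phi_d=\prod_k(1+x_k)\ge1+\sum_kx_k-\sum_kx_k^2 .
\]
As $\int\tilde h\le1$, we conclude that $\|H-\N(\teh,V^{-1}/n)\|\le E(1-\tilde h/\phi_d)^+\le Cd/\sqrt n$.

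\emph{Step 5: the mean parameter.} This step uses only (A1). We have $\sqrt n\,f_j\cdot(\mu-\bar x)=\partial K(t)/\partial t_j$, so it suffices to compare the law of $\nabla K(t)$ with $\N(0,I_d)$. We may take $t$ standard normal conditioned on $|t|\le r$. The map $\nabla K$ is one-to-one, and on this ball \eqref{cum} gives
\[
\log\frac{\phi_d(t)}{\phi_d(\nabla K(t))\det K''(t)}=\frac{\kappa(t,t,t)}{2\sqrt n}-\frac{\sum_j\kappa(e_j,e_j,t)}{\sqrt n}+O\Big(\frac{|t|^4+d|t|^2}{n}\Big).
\]
The first two terms are odd in $t$. Hence the Kullback--Leibler divergence of the law of $\nabla K(t)$ from $\N(0,I_d)$ is at most $Cd^2/n$, and Pinsker's inequality completes the proof. \st

\noindent\emph{Proof of Corollary \ref{c:lc}.}
Tilts and linear images of a log-concave law are log-concave. A real log-concave density $f$ with mean 0 and variance 1 satisfies $f(y)\le Ce^{-c|y|}$ with universal constants, which gives (A1). Since $f$ is unimodal, its characteristic function satisfies $|\hat f(u)|\le C/|u|$. Also $1-|\hat f(u)|^2=E(1-\cos uY)\ge c\min(u^2,1)$, because the symmetrized variable $Y$ has variance 2 and a density bounded by $C$. Thus $|\hat f(u)|\le(1+u^2)^{-c}$. Finally \eqref{cum}, which uses only (A1), gives $V(\te)\ge V(\teh)/2$ for $|\te-\teh|_{\teh}\le c$. So (A2) holds with a universal $b$. \st

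\noindent\emph{Proof of Proposition \ref{p:sharp}.}
Write $X=(G,X')$, $S=(S_1,S')$ and $\te=(\alpha,\beta)$. Then $M=-\log\lambda$ with $\lambda=1-\alpha-|\beta|^2/2$. Under $\te$, the variable $G$ is exponential with rate $\lambda$, and $X'$ given $G$ is $\N(G\beta,GI)$. Every member of the family is therefore a linear image of the member $\te=0$. At that point $V=I$, (A1) holds with $b=1/4$, and
\[
|E_0e^{i\xi\cdot X}|=\{(1+|\xi_{>1}|^2/2)^2+\xi_1^2\}^{-1/2}\le(1+|\xi|^2)^{-1/2}.
\]
Condition (A2) follows as in the previous proof.

Under $H$ we have $\beta=s'/s_1+Z^*/\sqrt{s_1}$ and $\lambda=G^*/s_1$, where $Z^*\sim\N(0,I_{d-1})$ and $G^*$ is an independent gamma variable with shape $n$ and rate 1. So $\alpha\le0$ if and only if $s_1-G^*\le|s'/\sqrt{s_1}+Z^*|^2/2$. Averaging over the data gives
\[
E_0H(\alpha\le0)=\tfrac12+\Pr(0<S_1-G^*\le Q),
\]
where $Q$ is chi-squared with $d-1$ degrees of freedom and independent of $S_1-G^*$. The latter variable is symmetric and unimodal with variance $2n$. Thus $x\mapsto\Pr(0<S_1-G^*\le x)$ is concave on $[0,\infty)$, and it is at least $3/8$ at $x=2\sqrt{2n}$ by Chebyshev's inequality. Since $\Pr(Q\ge d/4)\ge c$, we get $E_0H(\alpha\le0)\ge1/2+c\min(1,d/\sqrt n)$.

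In the other ordering, $H'(\alpha\le0)$ is at most $\Pr_0(S_1>s_1\mid S'=s')$. As a function of the data this is uniform on $(0,1)$, so $E_0H'(\alpha\le0)\le1/2$. \st

\noindent\emph{Proof of Theorem \ref{t:exp}.}
Constants may now depend on the family, on $\te^0$ and on $m$.

\emph{Step 1: reduction to a product group.} If $\Gamma_k=\{0\}$, then $S_{[k-1]}$ determines $S_k$ for all $n$. So admissibility gives $\Gamma_k\ne\{0\}$ for every $k$. Consequently $\{x\in\Gamma:x_{[k]}=0\}$ contains a basis of the subspace $\{x_{[k]}=0\}$. An element of $\Gamma$ can therefore be modified, without changing $x_{[k]}$, so that $x_{>k}$ lies in a fixed compact set. It follows that $\Gamma_k$ is closed, and so it is $\delta_k\Z$ or $\R$.

Choose $y^k\in\R^d$ with first $k-1$ coordinates 0, $k$-th coordinate 1 and $\Gamma_ky^k\subset\Gamma$. This is immediate if $\Gamma_k=\delta_k\Z$. If $\Gamma_k=\R$, use that the closed group $\{x\in\Gamma:x_{[k-1]}=0\}$ is the sum of a linear subspace and a countable group, so that the subspace contains such a vector. Successive subtraction shows that $\Gamma=\sum_k\Gamma_ky^k$. Passing to the basis $(y^k)$ is a unit triangular change of coordinates, which leaves $H_k$, $t$, $\kappa$, $q_k$ and $\delta_k$ unchanged. We may thus assume $\Gamma=\prod_k\Gamma_k$. By the definition of $\Gamma$, we then have $|E_\te e^{i\xi\cdot X}|<1$ for $\xi\in\Xi\setminus\{0\}$.

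\emph{Step 2: removal of the singular part.} By (B), the law of $X_1+\dots+X_l$ under $\te^0$ is a sum $\alpha+\beta$ of nonnegative measures, where $\alpha\ne0$ has a bounded and compactly supported Haar density. Let $N=\lfloor n/l\rfloor$. In the binomial expansion of $(\alpha+\beta)^{*N}$, take the terms with at least two factors $\alpha$ and convolve them with the law of the remaining $n-lN$ observations. We call the result the smooth part of the law of $S$. Tilting gives the same decomposition for every $\te$, with measures $\alpha_\te$ and $\beta_\te$. On a compact ball $\Theta_0\subset\Theta$ centred at $\te^0$, the mass $\hat\alpha_\te(0)$ of $\alpha_\te$ is bounded below. Hence the rest of the law of $S$ has mass $O(e^{-cn})$, uniformly on $\Theta_0$.

Let $\mathcal B=\{t:\max_j|t_j|\le\log n\}$, $L_n=(\log n)^2$ and $W^0=(S-n\mu(\te^0))/\sqrt n$. By the law of the iterated logarithm, $u=\sqrt n(\te-\te^0)$ eventually satisfies $|u|\le L_n$ for all $t\in\mathcal B$. Let $\iota_n(S)\in[0,1]$ be the density of the non-smooth part with respect to the law of $S$. We have $E_{\te^0}e^{4L_n|W^0|}\le Ce^{CL_n^2}$. The Cauchy--Schwarz and Markov inequalities and the Borel--Cantelli lemma then give, almost surely for large $n$,
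\[
E_{\te^0}\big[\iota_ne^{2L_n|W^0|}\mid S_{[k-1]}\big]\le e^{-c'n},\qquad
E_{\te^0}\big[e^{2L_n|W^0|}\mid S_{[k-1]}\big]\le e^{C'L_n^2}.
\]
Now $H_k$ is a conditional mean and $\partial H_k/\partial u_k$ is a conditional covariance. Both are rational functions of the four quantities $E_{\te^0}[Fe^{u\cdot W^0}\mid S_{[k-1]}=s_{[k-1]}]$, where $F$ is $1$, $\chi(S_k-s_k)$, $W_k^0$ or $\chi(S_k-s_k)W_k^0$. The denominators are powers of the first quantity, which is at least $e^{-C'L_n^2}$ by Jensen's inequality. So replacing the law of $S$ by its smooth part changes $H_k$ and $h_k$ by $O(e^{-cn})$, uniformly on $\mathcal B$. This is negligible, and we make the replacement.

The smooth part is the convolution of $\alpha_\te*\alpha_\te$ with a finite measure. Thus it has a continuous density, whose pointwise marginals are also continuous. These densities give a version of its conditional laws for all $\te$ at once.

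\emph{Step 3: one conditional density.} The Fourier transform of the smooth part is at most $N^2|\hat\alpha_\te|^2\{|\hat\alpha_\te|+1-\hat\alpha_\te(0)\}^{N-2}$ in modulus. By the Riemann--Lebesgue lemma, $|\hat\alpha_\te|\le\hat\alpha_\te(0)/2$ outside a compact subset of $\Xi$. This holds uniformly on $\Theta_0$, because $\te\mapsto\alpha_\te$ is continuous in $L^1$. By Plancherel's theorem for the $k$-dimensional marginal, $|\hat\alpha_\te|^2$ has bounded integral over $\Xi\cap(\R^k\times\{0\})$. So the complement of the compact set contributes $O(e^{-cn})$ to the inversion integral. On the compact set, the transform is $(E_\te e^{i\xi\cdot X})^n+O(e^{-cn})$, and $|E_\te e^{i\xi\cdot X}|\le e^{-c|\xi|^2}$ by Step 1 and the nonsingularity of $V$.

Hence, for $t\in\mathcal B$ and $|a|\le1+\log n$, we may restrict \eqref{four} to $|\zeta|\le\log n$ and use the integrand \eqref{inner}, with an error smaller than any power of $1/n$. There we expand the second factor of \eqref{inner} in powers of $n^{-1/2}$ up to order $m$. The coefficients are polynomials in $\xi$, $a+i\eta$ and $t_{>k}$, and the remainder is $O(n^{-(m+1)/2}(1+|\zeta|+|a|+|t_{>k}|)^C)$. We integrate the polynomial terms over $\R^k$, using
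\[
\frac1{2\pi}\int(a+i\eta)^je^{-\eta^2/2-i\eta(y-a)}\,d\eta=e^{ay-a^2/2}\,\He_j(y)\phi(y).
\]
For $g=(2\pi)^{(k-1)/2}p$ this gives
\begin{equation}\label{gexp}
\Big|g(y)-\phi(y)\sum_jb_j\He_j(y)\Big|e^{ay-a^2/2}\le Cn^{-(m+1)/2}(1+|a|+|t_{>k}|)^C .
\end{equation}
The sum is finite, and $b_j=1\{j=0\}+n^{-1/2}A_j+\cdots$ is a polynomial in $n^{-1/2}$, $t_{>k}$ and the standardized cumulants at $\teh$. The $A_j$ are the coefficients of $z^j$ in $E\{\kappa(\zeta^*,\zeta^*,\zeta^*)-\kappa(v_0,v_0,v_0)\}/6$, where $\zeta^*=(iG,z,t_{>k})$ and $G\sim\N(0,I_{k-1})$. In particular
\[
A_1=\frac12\Big\{\kappa(v_0,v_0,e_k)-\sum_{j<k}\kappa_{jjk}\Big\},\qquad A_2=\frac12\kappa(v_0,e_k,e_k),\qquad A_3=\frac16\kappa_{kkk}.
\]

\emph{Step 4: the expansion.} Apply Lemma \ref{lem} i) to the remainder in \eqref{gexp}, and Lemma \ref{lem} ii), with $L=m+2$, to the main terms. The ratio $\Phi(-|x|)/\phi(x)$ is bounded with bounded derivative. So \eqref{ratio} gives, on $\mathcal B$,
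\begin{equation}\label{Hexp}
H_k=\Phi(t_k)+\phi(t_k)\Big\{\frac{\sum_jb_ju_j(t_k,\sigma_k)}{\sum_jb_jt_k^j}+\mathcal E\Big\},
\end{equation}
where $\mathcal E$ and $\partial\mathcal E/\partial t_k$ are $O(n^{-(m+1)/2}(1+|t|)^C)$. The denominator tends to 1 uniformly on $\mathcal B$. Differentiate in $t_k$, expand the quotient in powers of $n^{-1/2}$ and multiply over $k$. On $\mathcal B$ we obtain
\[
\tilde h(t)=\phi_d(t)\Big\{1+\sum_{j=1}^mn^{-j/2}P_j(t;\teh)+O\big(n^{-(m+1)/2}(1+|t|)^C\big)\Big\}.
\]
Split the complement of $\mathcal B$ according to the largest $k$ with $|t_k|>\log n$. Each factor $h_j$ integrates to at most 1 in $t_j$. So \eqref{Hexp} at $t_k=\pm\log n$ shows that the complement has fiducial mass smaller than any power of $1/n$. The same holds for the approximating function, and the expansion follows.

\emph{Step 5: the first term.} By Lemma \ref{lem}, the coefficient of $n^{-1/2}$ inside the braces of \eqref{Hexp} is $A_1+A_2t_k+A_3(t_k^2-1)+(\tau-\frac12)\delta_k/\sqrt{q_k}$. The coefficient in $h_k/\phi(t_k)$ is therefore
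\[
-A_1t_k-A_2(t_k^2-1)-A_3(t_k^3-3t_k)+(\tfrac12-\tau)\delta_kt_k/\sqrt{q_k}.
\]
With $v=v_{t_k}=(0,\dots,0,t_k,\dots,t_d)$, this equals
\[
-\frac{\kappa(v,v,v)-\kappa(v_0,v_0,v_0)}6+\frac{t_k}2\sum_{j\le k}\kappa_{jjk}+\frac12\sum_{j>k}\kappa_{kkj}t_j+\Big(\frac12-\tau\Big)\frac{\delta_kt_k}{\sqrt{q_k}} .
\]
When we sum over $k$, the cubic terms telescope to $-\kappa(t,t,t)/6$ and the linear terms add up to $\sum_k\omega_kt_k$. This is \eqref{P1}.

Finally, (A1) holds with one $b$ for all $\teh\in\Theta_0$. The statement on $H^\mu$ follows from the case $m=0$ and Step 5 of the proof of Theorem \ref{t:bound}. \st

\noindent\emph{Proof of Theorem \ref{t:order}.}
Use Theorem \ref{t:exp} with $m=1$ in the common variable $u=\sqrt n(\te-\teh)$. The normal factors coincide, and so do the cubic terms. Hence $\|H-H'\|=\frac12n^{-1/2}E|(\omega-\omega')(u)|+O(n^{-1})$ with $u\sim\N(0,V^{-1})$, which is \eqref{order}.

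For \eqref{rho} we identify vectors with their coordinates in the basis $(f_j)$. The two orthonormal bases differ only in the plane $\mathcal P$ spanned by $f=f_k$ and $f_{k+1}$. Let $J$ be the right angle rotation of $\mathcal P$ with $Jf_k=f_{k+1}$, and let $\bar\rho=(1-\rho^2)^{1/2}$. The $k$-th vector of the second basis is $f'=\rho f+\bar\rho Jf$, and conversely $f=\rho f'-\bar\rho Jf'$.

A trace does not depend on the orthonormal basis, so \eqref{omega} gives $\omega(f_j)=\omega'(f_j)$ for $j\ne k,k+1$. For $v\in\mathcal P$,
\[
\omega(v)=\sum_{j<k}\kappa(f_j,f_j,v)+\tfrac12\{\kappa(f,f,v)+\kappa(Jf,Jf,v)\}-\tfrac12\kappa(f,Jf,Jv),
\]
as one checks at $v=f$ and $v=Jf$. The formula for $\omega'$ is the same with $(f',-J)$ in place of $(f,J)$. Therefore
\[
(\omega-\omega')(v)=\tfrac12\{\kappa(f',Jf',Jv)-\kappa(f,Jf,Jv)\}.
\]

Let $\tilde e_k$ and $\tilde e_{k+1}$ be the components of the $k$-th and $(k+1)$-th coordinate vectors of $\te$ which are $V$-orthogonal to the first $k-1$. They are positive multiples of $f$ and $f'$, and $\rho$ is the cosine of their angle. Their derivatives with respect to $\te$ lie in the span of the first $k-1$ coordinate vectors. Hence $\partial_w(\tilde e_i^TV\tilde e_j)=\kappa(\tilde e_i,\tilde e_j,w)$, and
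\[
\partial_w\rho=\kappa(f,f',w)-\frac\rho2\{\kappa(f,f,w)+\kappa(f',f',w)\}=\frac{\bar\rho}2\{\kappa(f,Jf,w)-\kappa(f',Jf',w)\}.
\]
Thus $(\omega-\omega')(v)=-\partial_{Jv}\rho/\bar\rho$ on $\mathcal P$, which gives \eqref{rho}. \st

\noindent\emph{Proof of Corollary \ref{c:bayes}.}
The posterior density of $t$ is proportional to $\varpi(\te)e^{-K(t)}$. Fix a small $\epsilon>0$. By convexity, $K\ge cn|\te-\teh|$ for $|\te-\teh|\ge\epsilon$. Let $\mathcal L$ be the likelihood of the first $n_0$ observations, with $n_0$ such that $\varpi\mathcal L$ is integrable. Then $\mathcal L(\te)/\mathcal L(\teh)\ge\exp\{-n_0K/n-C|\te-\teh|\}$. So on this region $e^{-K}\le e^{-c'n}\mathcal L(\te)/\mathcal L(\teh)$ for large $n$, and its posterior mass is exponentially small.

For $|\te-\teh|<\epsilon$ we have $K(t)\ge|t|^2/4$, so that only $|t|\le\log n$ matters. There a Taylor expansion gives the approximation of Theorem \ref{t:exp} for $m=1$, with $d\log\varpi(\teh)$ in place of $\omega$. We conclude as for \eqref{order}. \st

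\noindent\emph{Proof of Proposition \ref{p:flag}.}
Let $\mathcal U_k$ be the space of the vectors $u$ such that $u\cdot S$ is almost surely a function of $T_{[k]}$. Then $\{0\}=\mathcal U_0\subset\dots\subset\mathcal U_d=\R^d$. Suppose that $\te$ and $\te'$ have the same $\psi_{>k}$. By (C) they give the same conditional law of $T$ given $T_{[k]}$. Their likelihood ratio is thus a function of $T_{[k]}$, which means that $\te-\te'\in\mathcal U_k$. If moreover $\te-\te'\in\mathcal U_{k-1}$, they give the same conditional law of $T_k$ given $T_{[k-1]}$. By (C) this fails for some such pair. So all the inclusions are strict and $\dim\mathcal U_k=k$. Choose $u_k\in\mathcal U_k\setminus\mathcal U_{k-1}$. Then ii) holds.

We have also shown that $\eta_{>k}$ is a function of $\psi_{>k}$. The Jacobian matrix of $\eta$ with respect to $\psi$ is therefore triangular, and so is its inverse, whose diagonal does not vanish. Since $\Theta$ is convex, i) follows. In particular $\mathcal U_k$ is the kernel of the differential of $\psi_{>k}$, so the basis can be chosen depending only on $\psi$.

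Under the assumption of iii), part ii) and continuity show that the Jacobian matrix of $T^*$ with respect to $T$ is triangular. By the same argument as before, $T_k$ is a function of $T^*_{[k]}$, strictly monotone in $T_k^*$. The conditional distribution functions of $T_k$ and $T^*_k$ at the observed values are then equal or add up to 1, and so they give the same FD. \st

\noindent\emph{Proof of Corollary \ref{c:conj}.}
By Proposition \ref{p:flag} i) and the chain rule, the FD of $\psi$ based on $T^*$ is the image of the FD of $\eta$. The latter is \eqref{def} for a linear transformation of $X$. This transformation preserves (B), and its ordering is admissible by ii). The first statement is thus Theorem \ref{t:exp} with $m=0$. For the second, let $\te\sim\N(\teh,V^{-1}/n)$. Since $\teh\to\te^0$, the density of $\sqrt n\{\psi(\te)-\psi(\teh)\}$ and that of $\N(0,\dot\psi V^{-1}\dot\psi^T)$ converge pointwise to the same normal density, and Scheff\'e's lemma applies. \st

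\begin{thebibliography}{99}\small

\bibitem[Barndorff-Nielsen and Cox(1979)]{BC79} Barndorff-Nielsen, O. and Cox, D. R. (1979). Edgeworth and saddle-point approximations with statistical applications. \emph{J. R. Stat. Soc. B} 41, 279--312.

\bibitem[Bhattacharya and Rao(1976)]{BR76} Bhattacharya, R. N. and Rao, R. R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley, New York.

\bibitem[Borgert and Hannig(2024)]{BH24} Borgert, J. E. and Hannig, J. (2024). A Bernstein--von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

\bibitem[Casalis(1996)]{C96} Casalis, M. (1996). The $2d+4$ simple quadratic natural exponential families on $\R^d$. \emph{Ann. Statist.} 24, 1828--1854.

\bibitem[Dempster(1963)]{D63} Dempster, A. P. (1963). Further examples of inconsistencies in the fiducial argument. \emph{Ann. Math. Statist.} 34, 884--891.

\bibitem[DiCiccio and Young(2010)]{DY10} DiCiccio, T. J. and Young, G. A. (2010). Objective Bayes and conditional inference in exponential families. \emph{Biometrika} 97, 497--504.

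\bibitem[Fisher(1930)]{F30} Fisher, R. A. (1930). Inverse probability. \emph{Proc. Cambridge Philos. Soc.} 26, 528--535.

\bibitem[Fisher(1973)]{F73} Fisher, R. A. (1973). \emph{Statistical Methods and Scientific Inference}, 3rd ed. Hafner, New York.

\bibitem[Hannig et~al.(2016)]{H16} Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. \emph{J. Amer. Statist. Assoc.} 111, 1346--1361.

\bibitem[Katsevich(2025)]{K25} Katsevich, Alexander (2025). Saddle point approximation and central limit theorem for densities in high dimensions. Preprint.

\bibitem[Katsevich(2023)]{K23} Katsevich, Anya (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

\bibitem[Kolassa(1996)]{Ko96} Kolassa, J. E. (1996). Higher-order approximations to conditional distribution functions. \emph{Ann. Statist.} 24, 353--364.

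\bibitem[Pal~Majumder and Hannig(2016)]{PH16} Pal Majumder, A. and Hannig, J. (2016). Higher order asymptotics of generalized fiducial distribution. arXiv:1608.07186.

\bibitem[Portnoy(1988)]{P88} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

\bibitem[Schweder and Hjort(2016)]{SH16} Schweder, T. and Hjort, N. L. (2016). \emph{Confidence, Likelihood, Probability}. Cambridge University Press.

\bibitem[Skovgaard(1987)]{S87} Skovgaard, I. M. (1987). Saddlepoint expansions for conditional distributions. \emph{J. Appl. Probab.} 24, 875--887.

\bibitem[Sonderegger and Hannig(2014)]{SH14} Sonderegger, D. L. and Hannig, J. (2014). Fiducial theory for free-knot splines. In \emph{Contemporary Developments in Statistical Theory}, 155--189. Springer.

\bibitem[Veronese and Melilli(2015)]{VM15} Veronese, P. and Melilli, E. (2015). Fiducial and confidence distributions for real exponential families. \emph{Scand. J. Stat.} 42, 471--484.

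\bibitem[Veronese and Melilli(2016a)]{VMa} Veronese, P. and Melilli, E. (2016a). Some asymptotic results for fiducial and confidence distributions. arXiv:1612.04288.

\bibitem[Veronese and Melilli(2016b)]{VMb} Veronese, P. and Melilli, E. (2016b). Fiducial, confidence and objective Bayesian posterior distributions for a multidimensional parameter. arXiv:1612.01882.

\end{thebibliography}

\end{document}
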